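\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\D}{\mathrm D}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sv}{sv}

\begin{document}

\title{Vector Embeddings under Arbitrary Noise: a Gap-Free Bias-Variance Trade-off for the PIP Loss and the Optimal Rate of Dimensionality Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Pairwise Inner Product (PIP) loss compares a trained embedding $\tilde U_k\tilde D_k^\alpha$ with its noiseless counterpart. Yin (2018) derived a first-order upper bound on its expectation for iid noise, and used the resulting bias-variance trade-off to explain the choice of the dimensionality $k$. In this paper, we replace that bound by a two-sided, non-asymptotic formula. It holds for every symmetric signal, every symmetric noise, every $k$ and every $\alpha\in[0,1]$, and it needs no spectral gap. Near the noise floor, where first-order formulas lose their accuracy, we recover the trade-off curve from held-out data, up to a vertical shift and a vanishing relative error. This uses only a bound on the noise covariance, so the noise may be dependent and heavy-tailed, and the signal may have any rank and norm. For $n$ tokens, non-degenerate noise and $0<\alpha<1$, the selected dimensionality attains the smallest PIP loss up to a factor $1+O((\log n)^{-2\alpha})$. We prove that no selection rule has a better rate.
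\end{abstract}

\section{Introduction}
Many vector embeddings are obtained by truncating the spectral decomposition of an estimated matrix, such as a matrix of word co-occurrence statistics. Keeping too few directions discards signal, and keeping too many admits noise. \citet{yin} introduced the PIP loss to quantify this trade-off; see also \citet{yinshen}. The main theorem of that work bounds the expected loss by one bias term and two variance terms.

That theorem has three limitations. It assumes iid noise, although co-occurrence estimates have unequal variances and are computed from shared documents. It is one-sided, and it involves inverse spectral gaps. Finally, it rests on a first-order approximation, which breaks down when the retained singular values reach the size of the noise. This is the region in which the dimensionality has to be chosen.

We address these limitations by answering three questions:
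\begin{enumerate}
\item What is the PIP loss when nothing is assumed about the noise? Theorem \ref{thm:main} gives a two-sided formula with exact leading constants.
\item Can the trade-off curve be determined at the noise floor without a model for the noise? Theorem \ref{thm:curve} does so, using a vanishing fraction of held-out data.
\item How close can a selection rule come to the best dimensionality? Theorems \ref{thm:curve} and \ref{thm:lower} show that the optimal relative excess loss has order $(\log n)^{-2\alpha}$.
\end{enumerate}

Section \ref{sec:earlier} reviews earlier results. Section \ref{sec:perturbation} develops the perturbation theory and proves the main theorem. Section \ref{sec:selection} treats the noise floor and dimensionality selection. The remaining proofs are in the appendix.

\subsection{Definitions and Notations}
We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the operator norm, and $\sv_j$ for the $j$-th largest singular value. Unless stated otherwise, $C$ is an absolute constant that may change between lines. We put $p=2\alpha\in[0,2]$ and $f(x)=|x|^p$, with $f(0)=0$.
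\begin{itemize}
\item Oracle Embedding. The signal $M\in\mathbb R^{n\times n}$ is symmetric of rank $d$, with orthonormal eigenvectors $u_j$ and eigenvalues $x_j$. These are ordered so that $\lambda_j=|x_j|$ is non-increasing, and $\lambda_{n+1}=0$. The oracle embedding $E$ has columns $\lambda_j^\alpha u_j$, $j\le d$. Its PIP matrix is $F=EE^T=f(M)$.

\item Trained Embedding. We observe $\tilde M=M+Z$ with $Z$ symmetric, and $\tau$ is any positive number with $\tau\ge\|Z\|_2$. Define $\tilde u_i$, $y_i$ and $\tilde\lambda_i=|y_i|$ from $\tilde M$ in the same way, breaking ties arbitrarily. Weyl's inequality gives $|\tilde\lambda_i-\lambda_i|\le\tau$. The trained embedding has columns $\tilde\lambda_i^\alpha\tilde u_i$, $i\le k$, and PIP matrix $\hat F_k=\sum_{i\le k}\tilde\lambda_i^p\tilde u_i\tilde u_i^T$.

\item PIP Loss. The loss is $L_k=\|F-\hat F_k\|$. With $q_i=\tilde u_i^TF\tilde u_i\ge0$, expanding the square gives
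\begin{equation}\label{eq:curve}
L_k^2=\|F\|^2+\sum_{i\le k}\tilde\lambda_i^p(\tilde\lambda_i^p-2q_i).
\end{equation}

\item Divided Differences. For $(x,x')\ne(0,0)$, let $f[x,x']=(f(x)-f(x'))/(x-x')$, read as $f'(x)$ if $x=x'$. Since $1-t^p\le\max(1,p)(1-t)$ on $[0,1]$,
\begin{equation}\label{eq:dd}
|f[x,x']|\le\max(1,p)\max(|x|,|x'|)^{p-1}.
\end{equation}
\end{itemize}

\section{The PIP Loss and Noisy Matrix Factorization}\label{sec:earlier}
\subsection{The Bound for IID Noise}
For centered iid noise of variance $\sigma^2$, $k\le d$ and $0<\alpha\le1$, the main theorem of \citet{yin} bounds $\E L_k$ by
\begin{equation}\label{eq:yin}
\sqrt{\sum_{i=k+1}^d\lambda_i^{4\alpha}}+2\sqrt{2n}\,\alpha\sigma\sqrt{\sum_{i\le k}\lambda_i^{4\alpha-2}}+\sqrt2\,\sigma\sum_{i\le k}(\lambda_i^{2\alpha}-\lambda_{i+1}^{2\alpha})\sqrt{\sum_{r\le i<s}(\lambda_r-\lambda_s)^{-2}},
\end{equation}
and it has a companion bound for $\alpha=0$. The derivation drops higher-order terms, and these can matter. If $\alpha=d=k=1$ and $\lambda_1\to0$, then \eqref{eq:yin} tends to zero, whereas $\E L_1\to\E\|Z\|_2^2\ge n\sigma^2$. A rigorous version therefore needs a remainder.

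\subsection{Perturbation of Truncated Factorizations}
\citet{luo} give a sharp Frobenius bound for the truncated SVD when the signal has rank exactly $k$. \citet{vu} expand the truncated SVD around a matrix with a gap at $k$. Refined bounds for truncations and eigenspaces under gap conditions are due to \citet{mangoubi}, \citet{tran} and, for heterogeneous noise, \citet{liu}. The principle that a reconstruction error can be stable without a gap appears in \citet{drineas} and \citet{reiss}. Theorem \ref{thm:main} turns this principle into a two-sided expansion for all ranks and exponents.

\subsection{Rank Selection and Functional Estimation}
For estimating $M$ itself, optimal thresholds were found by \citet{gavish} in white noise and by \citet{screenot} in correlated noise. The latter work assumes a signal of fixed rank with uniformly random singular vectors. Cross-validation of the rank is studied by \citet{owen} and \citet{chen}, who use quantities that are linear in $M$. The PIP loss depends instead on the non-smooth matrix function $f(M)$.

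To estimate it we use a Taylor polynomial whose terms are replaced by U-statistics. This device is taken from functional estimation \citep{zhou,koltchinskii,chang}. Logarithmic rates and moment-matching lower bounds for non-smooth functionals go back to \citet{lepski}. The closest result of this kind is that of \citet{thepaut}, who estimate Schatten norms in iid noise, following \citet{kong}. Cycle counting related to our Lemma \ref{lem:chain} is used for quantum spectrum estimation by \citet{bakshi}. Our contributions here are a relative-error guarantee for the whole loss curve, uniform in $M$ under a covariance bound alone, and a matching lower bound for selection.

\section{Matrix Perturbation Theory: a Two-Sided Trade-off for Arbitrary Noise}\label{sec:perturbation}
\begin{definition}[Bias, variance and remainder]
For $1\le k\le n$, let $r$ be the number of $i\le k$ with $\lambda_i\ge2\tau$. Define
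\[
b_k^2=\sum_{i=k+1}^d\lambda_i^{2p},\qquad
V_k=\sum_{i,j:\,\min(i,j)\le r}f[x_i,x_j]^2(u_i^TZu_j)^2,\qquad
S_k^2=\sum_{i\le k}(\lambda_i+\tau)^{2p-2},
\]
\[
\delta_i=\tau+\lambda_i-\lambda_{k+1},\qquad
\rho_i=\frac{\tau^2(\lambda_i+\tau)^{p-1}}{\delta_i},\qquad
R_k^2=\sum_{i\le k}\rho_i^2.
\]
\end{definition}
Since $\delta_i\ge\tau$, we have $R_k\le\tau S_k$ even when singular values coincide.

\subsection{Bias and Variance above the Noise Level}
The next three lemmas assume $\lambda_k\ge2\tau$. Then $\lambda_i$, $\tilde\lambda_i$ and $\lambda_i+\tau$ are within a factor 3 of each other for $i\le k$. Let $P_i$ and $\tilde P_i$ project onto the first $i$ eigenvectors of $M$ and $\tilde M$. Write $P=P_k$, $\tilde P=\tilde P_k$, $Q=I-P$ and $\tilde Q=I-\tilde P$. Let $H$ be the symmetric matrix with $u_i^THu_j=f[x_i,x_j]\,u_i^TZu_j$ if $\min(i,j)\le k$, and $u_i^THu_j=0$ otherwise. Thus $\|H\|^2=V_k$.

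\begin{lemma}\label{lem:angles}
For $i\le k$,
\[
\|\tilde P_iQ\|_2\le\frac{3\tau}{\delta_i},\qquad
\Big\|\sum_{j\le i}\lambda_j\delta_j\,\tilde Qu_ju_j^T\tilde Q\Big\|_2\le\frac{C\tau^2\lambda_i}{\delta_i}.
\]
\end{lemma}
\begin{lemma}\label{lem:bias}
$\big|\,\|\tilde QF\tilde Q\|-b_k\big|\le CR_k$.
\end{lemma}
\begin{lemma}\label{lem:variance}
$\|\tilde P(\hat F_k-F-H)\|\le CR_k$ and $\|\tilde QH\tilde Q\|^2\le CR_k\|H\|$.
\end{lemma}
The first inequality of Lemma \ref{lem:angles} is a form of the $\sin\Theta$ theorem of \citet{davis}. All three lemmas are proved in the appendix.

\subsection{The Trade-off for Every Dimensionality}
\begin{theorem}[Main theorem]\label{thm:main}
For all symmetric $M$ and $Z$, all $0\le\alpha\le1$ and all $1\le k\le n$,
\[
\Big|L_k-\sqrt{b_k^2+V_k}\Big|\le C\min\Big\{R_k,\ \frac{\tau}{\lambda_k+\tau}\,(b_k+\tau S_k)\Big\}.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the first bound when $\lambda_k\ge2\tau$.} The map $\Pi(A)=A-\tilde QA\tilde Q$ is an orthogonal projection for the Frobenius inner product, and $\|\Pi A\|\le\sqrt2\|\tilde PA\|$ for symmetric $A$. Since $\tilde Q\hat F_k=0$,
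\[
L_k^2=\|\tilde QF\tilde Q\|^2+\|\Pi(\hat F_k-F)\|^2.
\]
By Lemma \ref{lem:variance}, $\|\Pi(\hat F_k-F)\|$ is within $CR_k$ of $\|\Pi H\|$. If $H\ne0$, the same lemma gives
\[
0\le\|H\|-\|\Pi H\|\le\|\tilde QH\tilde Q\|^2/\|H\|\le CR_k.
\]
Lemma \ref{lem:bias} and the triangle inequality in $\mathbb R^2$ finish this step.

\emph{Step 2: the first bound when $r<k$.} For $r<i\le k$ we have $\delta_i\le\lambda_i+\tau\le3\tau$, so $(\lambda_i+\tau)^p\le9\rho_i$. Hence $|L_k-L_r|$ and $|b_k-b_r|$ are at most $9R_k$, while $V_k=V_r$. For $i\le r$ we have $\tau+\lambda_i-\lambda_{r+1}\ge\lambda_i-\tau\ge\delta_i/3$, so $R_r\le3R_k$. Now apply Step 1 at dimensionality $r$, or use $L_0=b_0$ if $r=0$.

\emph{Step 3: the second bound.} If $\lambda_k<4\tau$, it follows from $R_k\le\tau S_k$. Otherwise put $\epsilon=\tau/\lambda_k$, and let $k'$ be the last index with $\lambda_{k'}\ge\lambda_k/2$. Splitting the sum defining $R_{k'}$ at $k$, and using \eqref{eq:dd} for the variance, we get
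\[
R_{k'}\le C\epsilon(\tau S_k+b_k),\qquad
0\le V_{k'}-V_k\le8\tau^2\sum_{k<i\le k'}\lambda_i^{2p-2}\le C\epsilon^2b_k^2.
\]
By \eqref{eq:dd}, $|f(x)-f(y_i)|\le2\tilde\lambda_i^{p-2}(\tilde\lambda_i+|x-y_i|)|x-y_i|$ for $i\le k'$. Average this over $x=x_j$ with weights $\langle\tilde u_i,u_j\rangle^2$. Since $\|(M-y_i)\tilde u_i\|\le\tau$, the result is $|q_i-\tilde\lambda_i^p|\le C\epsilon\lambda_i^p$. With $A=b_k^2-b_{k'}^2$, identity \eqref{eq:curve} now gives $|L_k^2-L_{k'}^2-A|\le C\epsilon A$. Therefore
\[
\Big|L_k-\sqrt{L_{k'}^2+A}\Big|\le C\epsilon\sqrt A\le C\epsilon b_k.
\]
By Step 1 at $k'$, $\sqrt{L_{k'}^2+A}$ is within $CR_{k'}$ of $\sqrt{b_k^2+V_{k'}}$. The latter is within $C\epsilon b_k$ of $\sqrt{b_k^2+V_k}$.
\end{proof}

The second bound involves no spectral gap. It shows that $L_k=(1+o(1))\sqrt{b_k^2+V_k}$ whenever $\lambda_k/\tau\to\infty$ and $\tau S_k=O(\sqrt{b_k^2+V_k})$. The first bound gives $L_k\le b_k+C\tau S_k$ in every regime.

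A remainder of order $R_k$ does occur. Take $p=k=1$ and $M=\diag(\theta+g,\theta)$ with $g\ge\tau$, and let $Z$ have zero diagonal and off-diagonal entries $\tau$. For large $\theta$, we have $b_1^2+V_1=\theta^2+2\tau^2$ and $L_1^2=\tau^2+\theta^2+g(2\theta+g)\sin^2\phi$, where $\tan2\phi=2\tau/g$. As $\theta\to\infty$, the error tends to $g\sin^2\phi\asymp\tau^2/g\asymp R_1$.

\subsection{Comparison with the Bound for IID Noise}
Let $Z$ be random with finite second moments, and let $k\le d$. Take $\tau=\|Z\|_2$, with $R_k=0$ when $Z=0$. Theorem \ref{thm:main}, inequality \eqref{eq:dd} and Jensen's inequality give
\begin{equation}\label{eq:expected}
\E L_k\le\sqrt{\sum_{i=k+1}^d\lambda_i^{4\alpha}+2\max(1,4\alpha^2)\sum_{i\le k}\lambda_i^{4\alpha-2}\,\E\|Zu_i\|^2}+C\,\E R_k.
\end{equation}
For a fixed signal, $R_k$ is of second order in the noise if $\lambda_k>\lambda_{k+1}$. For iid noise, $\E\|Zu_i\|^2=n\sigma^2$. When $\alpha\ge1/2$, the two terms under the root are then exactly the squares of the first two terms of \eqref{eq:yin}. So those two terms add in quadrature, and the third term is replaced by the remainder.

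\section{Dimensionality Selection: the Trade-off at the Noise Floor}\label{sec:selection}
When $\lambda_k$ is comparable to $\tau$, the remainder in Theorem \ref{thm:main} can be as large as the variance. By \eqref{eq:curve}, the shape of the curve is still determined by the numbers $q_i$, and we estimate them directly. In this section $n\ge2$ and $\alpha>0$.

\subsection{Signal Estimation from Held-Out Data}
\citet{yin} estimates the noise by splitting the corpus in two and treating each half as an unbiased observation of $M$. We use the same model with more parts.
\begin{definition}[Held-out shards]\label{def:shards}
Shards of noise scale $s$ are independent symmetric matrices $B_1,\dots,B_{2m}$, independent of $\tilde M$, such that
\[
\E B_j=M,\qquad \Var\langle B_j,A\rangle\le\frac{ms^2}{n}\|A\|^2\quad\text{for all }A\in\mathbb R^{n\times n}.
\]
\end{definition}
The entries within a shard may be dependent, and no higher moments are required. In Lemma \ref{lem:estimate} and Theorem \ref{thm:curve} we condition on $\tilde M$, so $Z$ is an arbitrary fixed matrix.

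For $0<p<2$, let $\mu(dt)=a_pt^{-1-p}dt$ on $(0,\infty)$, where $a_p=\Gamma(1+p)\sin(\pi p/2)/\pi$. The classical identity $|x|^p=\int|1-e^{\ii tx}|^2\mu(dt)$ \citep{schoenberg} gives, for a unit vector $u$,
\[
q(u):=u^TFu=\int_0^\infty\|u-\Phi_t(M)\|^2\mu(dt),\qquad\Phi_t(A)=e^{\ii tA}u.
\]
We estimate $\Phi_t(M)$ by
\[
\psi_t=\sum_{S\subseteq\{1,\dots,m\}}\frac{(m-|S|)!}{m!}\,z_S(t),\qquad
z_S(t)=\D^{|S|}\Phi_t(\tilde M)\big[(B_j-\tilde M)_{j\in S}\big],
\]
where $\D^l$ is the $l$-th derivative in the matrix argument. Define $\psi_t'$ in the same way from the other $m$ shards. Given a cutoff $T$, set
\[
\hat q(u)=\int_0^T\operatorname{Re}\langle u-\psi_t,u-\psi_t'\rangle\,\mu(dt).
\]
For $p=2$, set $\hat q(u)=\langle\bar Bu,\bar B'u\rangle$, where $\bar B$ and $\bar B'$ are the averages of the two groups. We require
\begin{equation}\label{eq:tuning}
0<T\le\frac{\log n}{48s},\qquad\max(4T\tau,\log n)\le m\le n.
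\end{equation}
The vectors $z_S$ solve the linear system $\dot z_S=\ii\tilde Mz_S+\ii\sum_{j\in S}(B_j-\tilde M)z_{S\setminus\{j\}}$. Its size $2^mn$ is polynomial in $n$ when $m=O(\log n)$.

\begin{lemma}\label{lem:estimate}
Assume \eqref{eq:tuning} and put $\eta=T^{-p}$. For every unit vector $u$,
\[
|\E\hat q(u)-q(u)|\le n^{-1/3}q(u)+4\eta,\qquad
\sqrt{\Var\hat q(u)}\le Cn^{-1/4}\big(\sqrt{q(u)\eta}+\eta\big).
\]
For $p=2$ the estimator is unbiased.
\end{lemma}

\subsection{Recovering the Trade-off Curve}
Given a largest candidate dimensionality $K\le n$, define
\[
\mathrm{CV}_k=\sum_{i\le k}\tilde\lambda_i^p\big(\tilde\lambda_i^p-2\hat q(\tilde u_i)\big),\qquad
\hat k\in\arg\min_{0\le k\le K}\mathrm{CV}_k.
\]
\begin{theorem}\label{thm:curve}
Let $0<\alpha\le1$, and assume \eqref{eq:tuning} and $T\tilde\lambda_K\ge1$. There are random variables $c_0$ and $\varepsilon\ge0$, not depending on $k$, such that
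\[
|\mathrm{CV}_k+c_0-L_k^2|\le\varepsilon L_k^2\quad\text{for all }0\le k\le K,\qquad
(1-\varepsilon)L_{\hat k}^2\le\min_{k\le K}L_k^2,
\]
and
\[
\sqrt{\E\varepsilon^2}\le C(T\tilde\lambda_K)^{-2\alpha}+Cn^{-1/5}.
\]
For $\alpha=1$ the first term can be omitted.
\end{theorem}
The proofs of Lemma \ref{lem:estimate} and Theorem \ref{thm:curve} are in the appendix. Call the problem \emph{non-degenerate} if $\tilde\lambda_K\ge cs$ for a constant $c>0$. The largest admissible $T$ then gives, uniformly in $M$,
\begin{equation}\label{eq:rate}
L_{\hat k}\le\big(1+O_P((\log n)^{-2\alpha})\big)\min_{k\le K}L_k.
\end{equation}
If also $\tau=O(s)$, then $O(\log n)$ shards suffice.

A lower bound on $\tilde\lambda_K$ requires no assumption on the signal. If $Z'$ is an independent copy of $Z$, then $\sv_{2K-1}(Z-Z')\le\sv_K(M+Z)+\sv_K(M+Z')$. Hence, for every $M$,
\[
\mathbb P(\tilde\lambda_K<a)^2\le\mathbb P\big(\sv_{2K-1}(Z-Z')<2a\big).
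\]
For example, let the entries of $Z$ on and above the diagonal be iid from any fixed centered law with variance $\sigma^2>0$, and let $K\le n/4$. The semicircle law gives $\tilde\lambda_K\ge c\sigma\sqrt n$ with probability tending to one. Suppose the held-out text is $\kappa\le1$ times as long as the training text, and variances are inversely proportional to length. Then $s=2\sigma\sqrt{n/\kappa}$ is admissible, and the relative error is $O_P((\sqrt\kappa\log n)^{-2\alpha})$. So any fraction $\kappa\gg(\log n)^{-2}$ is enough. Heavy tails affect only the number of shards: since $\|Z\|_2\le\|Z\|=O_P(\sigma n)$, the choice $m=n$ satisfies \eqref{eq:tuning} with probability tending to one.

\subsection{Optimality of the Rate}
\begin{theorem}\label{thm:lower}
Fix $0<\alpha<1$. There are $c,C>0$, depending only on $\alpha$, such that the following holds for all large $n$ and all $m\ge1$. There is a centered noise law with $\Var\langle Z,A\rangle\le C\|A\|^2/n$, and there is Gaussian shard noise of scale $s=14$, such that every rule $\hat k(\tilde M,B_1,\dots,B_{2m})\in\{0,\dots,n\}$ has a signal $M$ for which
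\[
\mathbb P\Big(\|Z\|_2\le C,\quad\tilde\lambda_n\ge c,\quad L_{\hat k}\ge\big(1+c(\log n)^{-2\alpha}\big)\min_{k\le n}L_k\Big)\ge\frac13.
\]
\end{theorem}
The proof is in the appendix. On this event the problem is non-degenerate with $K=n$. Hence the rate in \eqref{eq:rate} cannot be improved over this class, even by a rule that knows the noise laws.

\section{Conclusion}
We have given a two-sided formula for the PIP loss that needs neither a noise model nor a spectral gap. At the noise floor, held-out data determine the trade-off curve up to a shift, and minimizing the estimated curve selects the dimensionality at the optimal rate. This rate improves with $\alpha$, which complements the observation of \citet{yin} that larger exponents tolerate over-parametrization better.

The selection result has limits that the main theorem does not have. It excludes $\alpha=0$, where the oracle is discontinuous in $M$. It assumes unbiased shards, which is an idealization for nonlinear statistics such as pointwise mutual information. Its constants are not optimized, and we make no claim about its performance at practical vocabulary sizes.

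\section{Appendix}
Put $\theta=\lambda_{k+1}$, $c_{ij}=\tilde u_i^Tu_j$, $z_{ij}=u_i^TZu_j$ and $\zeta_{ij}=\tilde u_i^TZu_j=(y_i-x_j)c_{ij}$. We use two classical facts \citep[Chapters 3 and 5]{horn}.
\begin{itemize}
\item Schur's bound. Multiplying the entries of a matrix by $\langle v_l,w_j\rangle$ increases its operator norm by a factor at most $\max_l\|v_l\|\max_j\|w_j\|$.
\item Horn's inequality. The singular values of $A_1\cdots A_l$ are weakly majorized by $(\sv_j(A_1)\cdots\sv_j(A_l))_j$. That is, each leading partial sum of the first sequence is at most that of the second. Weak majorization implies the corresponding inequality of Euclidean norms.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:angles}}
Let $X=(c_{lj})_{l\le i,\,j>k}$. The identity $\diag(y_l)X-X\diag(x_j)=(\zeta_{lj})$ gives $(\lambda_i-\tau-\theta)\|X\|_2\le\tau$. Adding $2\tau\|X\|_2\le2\tau$ proves the first claim.

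For the second claim, put $\theta'=\theta+\tau$ and suppose first that $\delta_i\ge3\tau$. For $j\le i$ we have $\lambda_j-\theta'\ge\delta_j/3$, so $\lambda_j\delta_j\le3(\lambda_j^2-\theta'^2)$. Let $a=\theta'/\lambda_i<1$, $a_j=\theta'/x_j$ and, for $l>k$, $\beta_l=y_l/\theta'$. Then $|a_j|\le a$, $|\beta_l|\le1$, and
\[
c_{lj}\sqrt{\lambda_j^2-\theta'^2}=-\operatorname{sign}(x_j)\,\zeta_{lj}\sqrt{1-a_j^2}\,\sum_{h\ge0}\Big(\frac{a_j}{\sqrt a}\Big)^h(\sqrt a\,\beta_l)^h.
\]
Here $(1-a_j^2)\sum_h(a_j^2/a)^h\le2$ and $\sum_h(a\beta_l^2)^h\le1/(1-a)\le3\lambda_i/\delta_i$. By Schur's bound, the matrix on the left has squared operator norm at most $6\tau^2\lambda_i/\delta_i$. This proves the claim with $C=18$.

Now suppose $\delta_i<3\tau$. The terms with $\delta_j<3\tau$ have $\lambda_j\le2\lambda_i$, so together they contribute at most $6\tau\lambda_i\le18\tau^2\lambda_i/\delta_i$. Any other terms are covered by the first case, applied at the last index $i'$ with $\delta_{i'}\ge3\tau$. This suffices because
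\[
\lambda_{i'}/\delta_{i'}\le1+\theta/\delta_{i'}\le1+\theta/\delta_i=(\lambda_i+\tau)/\delta_i.\tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{lem:bias}}
Write $F=f(\theta)I+F_+-F_-$, where
\[
F_+=\sum_{j\le k}(f(x_j)-f(\theta))u_ju_j^T,\qquad F_-=\sum_{j>k}(f(\theta)-f(x_j))u_ju_j^T.
\]
Let $X=(c_{ij})_{i,j>k}$ and $G=\diag(f(\theta)-f(x_j))_{j>k}\succeq0$. On the range of $\tilde Q$, the compression of $F-F_+$ has matrix $f(\theta)I-XGX^T$. As $X$ is square, this has the same eigenvalues as
\[
f(\theta)I-G^{1/2}X^TXG^{1/2}=\diag(f(x_j))_{j>k}+G^{1/2}(I-X^TX)G^{1/2}.
\]
The first matrix on the right has norm $b_k$. The second has the same nonzero eigenvalues as $\tilde PF_-\tilde P$. Hence
\[
\big|\,\|\tilde QF\tilde Q\|-b_k\big|\le\|\tilde QF_+\tilde Q\|+\|\tilde PF_-\tilde P\|.
\]
We bound both terms using $\|A\|^2\le2\sum_i\sum_{j\le i}A_{ij}^2$, valid for symmetric $A$.

For the first term, let $A$ be the Gram matrix of the vectors $\sqrt{f(x_j)-f(\theta)}\,\tilde Qu_j$, $j\le k$. Then $\|A\|=\|\tilde QF_+\tilde Q\|$. For $j\le i$, \eqref{eq:dd} gives $f(x_j)-f(\theta)\le2\lambda_i^{p-2}\lambda_j\delta_j$. By Lemma \ref{lem:angles}, the leading $i\times i$ block of $A$ has operator norm at most $C\rho_i$. Thus $\sum_{j\le i}A_{ij}^2\le C\rho_i^2$, and $\|A\|\le CR_k$.

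For the second term, let $i\le k<j$. Then
\[
f(\theta)-f(x_j)\le2\lambda_i^{p-1}(\lambda_i-\lambda_j)\le2\lambda_i^{p-1}(|y_i-x_j|+\tau).
\]
Since $\sum_j(y_i-x_j)^2c_{ij}^2\le\tau^2$, we get $\|F_-\tilde u_i\|\le4\tau\lambda_i^{p-1}$. Therefore $\|\tilde P_iF_-\tilde u_i\|\le\|\tilde P_iQ\|_2\|F_-\tilde u_i\|\le C\rho_i$, which gives $\|\tilde PF_-\tilde P\|\le CR_k$. \qed

\subsection{Proof of Lemma \ref{lem:variance}}
All quantities are continuous in $p$, so we may assume $0<p<2$. For $i\le k$,
\[
\tilde u_i^T(\hat F_k-F)u_j=f[y_i,x_j]\zeta_{ij}=f[y_i,x_j]\sum_lc_{il}z_{lj}.
\]
Hence $\tilde u_i^T(\hat F_k-F-H)u_j=A_{ij}+A'_{ij}$, where
\[
A_{ij}=\sum_{l:\,\min(l,j)\le k}c_{il}\big(f[y_i,x_j]-f[x_l,x_j]\big)z_{lj},\qquad
A'_{ij}=\mathbf 1_{j>k}\,f[y_i,x_j]\,\tilde u_i^TQZu_j.
\]
By \eqref{eq:dd} and Lemma \ref{lem:angles}, row $i$ of $A'$ has norm at most $C\lambda_i^{p-1}\tau\|Q\tilde u_i\|\le C\rho_i$.

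To bound $A$, put $\kappa_p=\frac2\pi\sin\frac{\pi p}2$ and recall that
\begin{equation}\label{eq:stieltjes}
\kappa_p\int_0^\infty\frac{t^{p-1}}{x^2+t^2}\,dt=|x|^{p-2}\qquad(x\ne0).
\end{equation}
Thus $f(x)=\kappa_p\int_0^\infty t^{p-1}\big(1-t\operatorname{Im}\frac1{x-\ii t}\big)dt$. For $y\ne0$ and $(x,x')\ne(0,0)$ it follows that
\[
f[y,x']-f[x,x']=-(y-x)\,\kappa_p\operatorname{Im}\int_0^\infty\frac{t^p\,dt}{(y-\ii t)(x-\ii t)(x'-\ii t)}.
\]
With $G_t=(M-\ii t)^{-1}$ and $\tilde G_t=(\tilde M-\ii t)^{-1}$, the array $A$ therefore represents the matrix
\[
-\kappa_p\operatorname{Im}\int_0^\infty t^p\Big[(\tilde P\tilde G_t)Z(G_tP)ZG_t+(\tilde P\tilde G_t)Z(G_tQ)Z(PG_t)\Big]dt.
\]
Each product contains two resolvent factors of rank $k$, and a third of operator norm at most $1/t$. By Horn's inequality, its singular values are weakly majorized by $\tau^2t^{-1}(\lambda_i^2/4+t^2)^{-1}$, $i=k,\dots,1$, followed by zeros. Leading partial sums of singular values are norms, and they do not increase on taking entrywise imaginary parts. So we may integrate using \eqref{eq:stieltjes}. The singular values of $A$ are then weakly majorized by $2\tau^2(\lambda_i/2)^{p-2}$, $i=k,\dots,1$. These numbers are at most $C\rho_i$, which proves the first claim.

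For the second claim, write $H=\sum_{i\le k}(u_ih_i^T+h_iu_i^T)$ with $h_i=\frac12(u_i^THu_i)u_i+\sum_{j>i}(u_i^THu_j)u_j$. Then $\|h_i\|\le2\tau\lambda_i^{p-1}$ and $\sum_i\|h_i\|^2\le\|H\|^2$. Lemma \ref{lem:angles} at $i=k$ gives $\|\sum_{j\le k}\delta_j\tilde Qu_ju_j^T\tilde Q\|_2\le C\tau$. Consequently
\[
\|\tilde QH\tilde Q\|^2\le4\Big\|\sum_i\tilde Qu_ih_i^T\Big\|^2\le C\tau\sum_i\frac{\|h_i\|^2}{\delta_i}\le C\sum_i\rho_i\|h_i\|\le CR_k\|H\|.\tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{lem:estimate}}
\subsubsection{Symmetrized Products of Noise Matrices}
The triangle inequality would give a factor $r!^2$ in the next lemma. Reducing it to $r!$ is what allows a cutoff $T$ of order $\log n$.
\begin{lemma}\label{lem:chain}
Let $1\le r\le n$, and let $W_1,\dots,W_r$ be independent centered real $n\times n$ matrices with $\Var\langle W_j,A\rangle\le w^2\|A\|^2$ for all $A$. Let $A_1,\dots,A_r$ be complex matrices of operator norm at most 1, with $A_r$ of rank at most one. Then
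\[
\E\Big|\sum_\pi\tr\big(W_{\pi(1)}A_1\cdots W_{\pi(r)}A_r\big)\Big|^2\le w^{2r}\,r!\,r\,(2n)^{r-1},
\]
where $\pi$ ranges over the permutations of $\{1,\dots,r\}$.
\end{lemma}
\begin{proof}
Let $c$ be the cyclic shift $l\mapsto l+1$. The sum equals $\sum_{a,b}\mathcal T(a,b)\prod_jW_j(a_j,b_j)$, where $a,b\in\{1,\dots,n\}^r$ and
\[
\mathcal T=\sum_\pi\mathcal T_\pi,\qquad\mathcal T_\pi(a,b)=\prod_lA_l(b_{\pi(l)},a_{\pi(c(l))}).
\]
By independence, the covariance of $W_1\otimes\cdots\otimes W_r$ is the tensor product of the covariances. So the second moment is at most $w^{2r}\|\mathcal T\|^2=w^{2r}r!\sum_\pi\langle\mathcal T_{\rm id},\mathcal T_\pi\rangle$.

The inner product $\langle\mathcal T_{\rm id},\mathcal T_\pi\rangle$ factors into one trace for each cycle of $c^{-1}\pi c\pi^{-1}$. Each is the trace of a product of matrices $A_l$ and $A_l^*$, so its modulus is at most $n$. At least one of them contains $A_r$, and its modulus is at most 1. The centralizer of $c$ has order $r$, so $\pi\mapsto c^{-1}\pi c\pi^{-1}$ is at most $r$-to-one. Hence
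\[
\sum_\pi|\langle\mathcal T_{\rm id},\mathcal T_\pi\rangle|\le r\sum_\pi n^{\#\text{cycles}(\pi)-1}=r(n+1)\cdots(n+r-1)\le r(2n)^{r-1}.\qedhere
\]
\end{proof}

\subsubsection{Mean and Variance of $\psi_t$}
Put $v=s/\sqrt n$ and $W_j=B_j-M$, and let $t\le T$. Iterating Duhamel's formula gives
\[
\D^l\Phi_t(A)[H_1,\dots,H_l]=\ii^l\sum_\pi\int e^{\ii t_0A}H_{\pi(1)}e^{\ii t_1A}\cdots H_{\pi(l)}e^{\ii t_lA}u.
\]
The integral is over the simplex $t_0+\dots+t_l=t$, of volume $t^l/l!$. For symmetric $A$ the exponentials are unitary. Since $m\ge4T\tau$, we also have
\begin{equation}\label{eq:factorial}
\frac{(t\tau)^j}{j!}\le\frac tT\,2^{-j}e^{2T\tau}\le\frac tT\,2^{-j}e^{m/2}\qquad(j\ge1).
\end{equation}
By independence, $\E\psi_t$ is the degree-$m$ Taylor polynomial of $a\mapsto\Phi_t(\tilde M-aZ)$ at $0$, evaluated at $1$. Taylor's theorem and \eqref{eq:factorial} with $j=m+1$ give
\begin{equation}\label{eq:mean}
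\|\E\psi_t-\Phi_t(M)\|\le(t/T)e^{-m/6}\le(t/T)n^{-1/6}.
\end{equation}

Fix a complex unit vector $y$ and a set $J$ of $r\ge1$ shards, and write $W_J=(W_j)_{j\in J}$. Consider $y^*\D^{r+j}\Phi_t(A)[W_J,Z,\dots,Z]$, with $j$ copies of $Z$ and $A$ fixed and symmetric. Group its $(r+j)!$ orderings by the positions of the labeled copies of $Z$. There are $(r+j)!/r!$ groups, and Lemma \ref{lem:chain} applies to each after extracting a factor $\tau^j$. Thus
\begin{equation}\label{eq:derivative}
\big\|y^*\D^{r+j}\Phi_t(A)[W_J,Z,\dots,Z]\big\|_{L^2}\le(t\tau)^j\,\Xi_r,\qquad
\Xi_r^2=\frac{(mt^2v^2)^r\,r\,(2n)^{r-1}}{r!}.
\end{equation}
Let $\xi_t=\psi_t-\E\psi_t$. Substituting $B_j-\tilde M=W_j-Z$ and collecting terms gives
\[
\xi_t=\sum_{r=1}^m\frac{(m-r)!}{m!}\sum_{|J|=r}Y_J,\qquad
Y_J=\sum_{j=0}^{m-r}\frac{(-1)^j}{j!}\D^{r+j}\Phi_t(\tilde M)[W_J,Z,\dots,Z].
\]
Here $Y_J$ is the degree-$(m-r)$ Taylor approximation to $\D^r\Phi_t(M)[W_J]$. Use the integral form of the remainder, \eqref{eq:derivative}, and \eqref{eq:factorial} with $j=m-r+1$. This gives $\|y^*Y_J\|_{L^2}\le(1+2^{r-1})\Xi_r\le2^r\Xi_r$.

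The variables $y^*Y_J$ are orthogonal, since each is multilinear in the independent centered matrices $W_J$. Also $m^r(m-r)!/m!\le r^r/r!\le e^r$. Therefore
\begin{equation}\label{eq:weak}
\E|y^*\xi_t|^2\le\sum_{r=1}^m\frac{(m-r)!}{m!\,r!}4^r\Xi_r^2
\le4et^2v^2\sum_{r\ge1}\frac{(8et^2s^2)^{r-1}}{(r-1)!^2}\le t^2\gamma^2,
\end{equation}
where $\gamma^2=11v^2e^{10Ts}$. The last step uses $\sum_jx^{2j}/j!^2\le e^{2x}$. By \eqref{eq:tuning}, $T^2\gamma^2\le11e^{12Ts}/n\le11n^{-3/4}$.

\subsubsection{Mean and Variance of $\hat q$}
Let $p<2$ and $q=q(u)$. Since $a_p\le\min(p/2,2-p)$, we have $\mu(T,\infty)\le\eta/2$ and $\int_0^Tt^2d\mu\le T^2\eta$. Write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm on $(0,T]$. Put $\phi_t=u-\Phi_t(M)$ and $\bar\phi_t=u-\E\psi_t$. Then, using \eqref{eq:mean},
\[
\E\hat q=\|\bar\phi\|_\mu^2,\qquad q-2\eta\le\|\phi\|_\mu^2\le q,\qquad\|\bar\phi-\phi\|_\mu\le n^{-1/6}\sqrt\eta.
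\]
Hence $|\E\hat q-q|\le2n^{-1/6}\sqrt{q\eta}+3\eta\le n^{-1/3}q+4\eta$. Next,
\[
\hat q-\E\hat q=\operatorname{Re}\int_0^T\big(\langle\xi_t,\xi_t'\rangle-\langle\xi_t,\bar\phi_t\rangle-\langle\bar\phi_t,\xi_t'\rangle\big)d\mu.
\]
By \eqref{eq:weak}, $\E\|\xi_t'\|^2\le nt^2\gamma^2$. Independence then gives $\|\langle\xi_t,\xi_t'\rangle\|_{L^2}\le\sqrt n\,t^2\gamma^2$. By the Minkowski and Cauchy--Schwarz inequalities,
\[
\sqrt{\Var\hat q}\le\sqrt n\,T^2\gamma^2\eta+2T\gamma\sqrt\eta\,(\sqrt q+\sqrt\eta)\le Cn^{-1/4}(\sqrt{q\eta}+\eta).
\]
For $p=2$, independence gives $\E\hat q=\|Mu\|^2=q$. The same three-term expansion gives $\sqrt{\Var\hat q}\le2v\sqrt q+\sqrt n\,v^2$. This is enough, because $v\le\sqrt{\eta/n}\,\log n$. \qed

\subsection{Proof of Theorem \ref{thm:curve}}
Let $k_*$ minimize $L_k$ over $0\le k\le K$, and put $c_0=L_{k_*}^2-\mathrm{CV}_{k_*}$. Write $f_i=\tilde\lambda_i^p\ge\eta$, $\hat q_i=\hat q(\tilde u_i)$ and $\omega_i=f_i(f_i+q_i)\ge\eta^2$. For $k\ne k_*$, let $I_k$ be the set of integers in $(\min(k,k_*),\max(k,k_*)]$, and let $\Omega_k=\sum_{i\in I_k}\omega_i$.

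For $i\in I_k$, the $i$-th diagonal entries of $F-\hat F_k$ and $F-\hat F_{k_*}$ in the basis $(\tilde u_i)$ are $q_i$ and $q_i-f_i$, in some order. Since $\omega_i\le4q_i^2+4(q_i-f_i)^2$, we get $\Omega_k\le8L_k^2$. By \eqref{eq:curve}, the first assertion holds with
\[
\varepsilon=16\max_{k\ne k_*}\frac1{\Omega_k}\sum_{i\in I_k}f_i|\hat q_i-q_i|.
\]
The second follows from $(1-\varepsilon)L_{\hat k}^2\le\mathrm{CV}_{\hat k}+c_0\le\mathrm{CV}_{k_*}+c_0=L_{k_*}^2$.

It remains to bound $\varepsilon$. By Lemma \ref{lem:estimate},
\[
f_i|\E\hat q_i-q_i|\le\big(n^{-1/3}+4(T\tilde\lambda_K)^{-p}\big)\omega_i,
\]
and the left side is zero for $p=2$. The same lemma shows that $e_i=f_i|\hat q_i-\E\hat q_i|$ satisfies $\|e_i\|_{L^2}\le Cn^{-1/4}\eta^{1/2}\omega_i^{3/4}$.

For $j\ge0$, let $J_j$ be the union of those $I_k$ with $2^j\le\Omega_k/\eta^2<2^{j+1}$. The sets $I_k$ on each side of $k_*$ are nested. So $\sum_{i\in J_j}\omega_i\le2^{j+2}\eta^2$ and $|J_j|\le\min(n,2^{j+2})$. H\"older's inequality gives
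\[
\frac1{2^j\eta^2}\Big\|\sum_{i\in J_j}e_i\Big\|_{L^2}\le Cn^{-1/4}\min(1,n2^{-j})^{1/4}.
\]
Summing the squares over $j$ yields
\[
\E\max_{k\ne k_*}\Big(\frac1{\Omega_k}\sum_{i\in I_k}e_i\Big)^2\le Cn^{-1/2}\log n\le Cn^{-2/5}.\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{thm:lower}}
We construct two priors on $M$ that the data cannot distinguish. The best dimensionality will be $0$ under one and $n$ under the other. Constants in this proof may depend on $p$. Let $N=2\lfloor n/6\rfloor$ and $\ell=\lceil2\log_2n\rceil$.

\subsubsection{The Priors and the Noise}
Let $X_1$ have density $g(x)\propto(\sin(x/4)/x)^4$. Its characteristic function $\hat g$ is nonnegative and vanishes outside $(-1,1)$. Let $X_0$ have density $g(x)(1+\cos2x)$. Its characteristic function is $\hat g(t)+\frac12\hat g(t-2)+\frac12\hat g(t+2)$. This is at least $\hat g$ everywhere, equals $\hat g$ on $[-1,1]$, and exceeds it near $\pm2$.

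It follows that $\sin(X_0/\ell)$ and $\sin(X_1/\ell)$ have the same moments up to order $\ell$. By the integral representation of $|x|^p$, the numbers $e_h=\E|X_h|^p$ satisfy $0<e_0<e_1<\infty$. Fix $a>11$ so large that
\[
(a-11)^p>2,\qquad(a+11)^{2p}<2(a-11)^{2p},\qquad\nu_0:=(a+11)^pe_0<\nu_1:=(a-11)^pe_1.
\]
Under hypothesis $h\in\{0,1\}$, let
\[
M=M_0\oplus bI_{n-N},\qquad M_0=\sum_{j\le N/2}\vartheta_jw_jw_j^T.
\]
Here the $\vartheta_j$ are iid copies of $\sin(X_h/\ell)$, and the $w_j$ are columns of an independent Haar matrix in $SO(N)$. The number $b>0$ is chosen below, and is the same under both hypotheses.

Let $G,G_1,\dots,G_{2m}$ be independent centered symmetric Gaussian $N\times N$ matrices, each with $\Var\langle G,A\rangle=48\|A\|^2/N$ for symmetric $A$. These are scaled GOE matrices, and $\|G\|_2\to2\sqrt{24}<10$ in probability. Let $O$ be the symmetric matrix of a uniform perfect matching of $\{1,\dots,N\}$, with an independent random sign on each edge. Half its eigenvalues are $1$ and half are $-1$. It is centered, and $\Var\langle O,A\rangle\le2\|A\|^2/(N-1)$. Taking all of these independent of each other and of $M_0$, set
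\[
Z=(G+aO)\oplus0,\qquad B_j=M+(\sqrt m\,G_j\oplus0).
\]
The covariance conditions of the theorem hold for large $n$.

\subsubsection{Indistinguishability}
The data are a function of $O$ and of the Gaussian observations $M_0+G$ and $M_0+\sqrt mG_j$. These observations have total precision $N/16$.

Change the laws of the $\vartheta_j$ one at a time. At step $j$, condition on all other pairs $(\vartheta_l,w_l)$, $l\le N/2$, and subtract their contribution. Then $w=w_j$ is uniform on the unit sphere of a subspace of dimension greater than $N/2$. For an independent copy $w'$,
\[
\E\langle w,w'\rangle^{2r}\le(2r-1)!!\,(2/N)^r\le r!\,(4/N)^r.
\]
Relative to pure noise, the likelihood ratios of the means $\vartheta ww^T$ and $\vartheta'w'w'^T$ have $L^2$ inner product $\exp(N\vartheta\vartheta'\langle w,w'\rangle^2/16)$. So the two mixture likelihood ratios have squared $L^2$ distance
\[
\sum_{r\ge0}\frac{(N/16)^r}{r!}\,\E\langle w,w'\rangle^{2r}\,(\E_0\vartheta^r-\E_1\vartheta^r)^2\le4\sum_{r>\ell}4^{-r}.
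\]
Each step therefore costs at most $2^{-\ell}\le n^{-2}$ in total variation. The two laws of the data differ by at most $1/n$.

\subsubsection{The Two Loss Curves}
Let $Y=M_0+G+aO$, so that $\tilde M=Y\oplus bI$. With probability tending to one, $\|G\|_2\le10$, and then all singular values of $Y$ lie in $[a-11,a+11]$. Let $\varphi(x)$ be the $2p$-th power of the point of this interval nearest to $|x|$. This function is Lipschitz, and $\tr f(Y)^2=\tr\varphi(Y)$ on that event.

We claim that $\Var_0\tr\varphi(Y)=O(N)$. Since $M_0+G$ is orthogonally invariant, we may fix $O$. The function $\tr\varphi$ is $C$-Lipschitz in the trace norm, hence $C\sqrt N$-Lipschitz in the Frobenius norm. Apply the Efron--Stein inequality to the independent inputs. Each $\vartheta_j$ contributes $O(1)$. The matrix $G$ and the Haar matrix also contribute $O(1)$, because a 1-Lipschitz function of either has variance $O(1/N)$ by the Poincar\'e inequality (\citealp[Chapter 3]{blm}; \citealp[Chapter 5]{meckes}). This proves the claim.

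Put $\Psi=\E_0\tr\varphi(Y)$. Then $\tr f(Y)^2=\Psi+O_P(\sqrt N)$ under $h=0$. By the total variation bound, the same holds under $h=1$. Define $b$ by
\[
(n-N)b^{2p}=\Psi-\tfrac12(\nu_0+\nu_1)N\ell^{-p}.
\]
For large $n$ we have $2N\le n-N\le3N$, and the choice of $a$ gives $c\le b<a-11$. Thus, with probability tending to one, $\|Z\|_2\le a+10$, $\tilde\lambda_n=b$, and the first $N$ trained directions are those of $Y$.

By \eqref{eq:curve}, each of these $N$ directions increases the loss, since $q_i\le1$ and $\tilde\lambda_i^p>2$. Each later direction decreases $L_k^2$ by $b^{2p}$. So $L_k\ge L_0$ for $k\le N$, and $L_k\ge L_n$ for $k>N$. Moreover,
\[
L_n^2-L_0^2=\tfrac12(\nu_0+\nu_1)N\ell^{-p}-2\tr\big(f(Y)f(M_0)\big)+O_P(\sqrt N).
\]
Dominated convergence and Chebyshev's inequality give $2\tr f(M_0)=(e_h+o_P(1))N\ell^{-p}$. Also $f(M_0)\succeq0$ and $(a-11)^pI\preceq f(Y)\preceq(a+11)^pI$. Hence, with probability tending to one,
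\[
L_n^2-L_0^2\ge cN\ell^{-p}\quad\text{under }h=0,\qquad L_0^2-L_n^2\ge cN\ell^{-p}\quad\text{under }h=1.
\]
Since $L_0^2\le Cn$, a rule loses a factor $1+c\ell^{-p}$ if it outputs $\hat k>N$ under $h=0$, or $\hat k\le N$ under $h=1$. The probabilities of these two outputs sum to at least $1-1/n$. So under one of the priors, the event in the theorem has probability at least $1/2-o(1)$. For large $n$, some fixed $M$ then gives it probability at least $1/3$. \qed

\end{document}
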